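\documentclass{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbf F}
\renewcommand{\P}{\mathbf P}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}

\title{Borel witnesses and the $\Pi^1_2$-completeness of\\ three-dimensional Minkowski spacetime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact complexity of the basic temporal logic of Minkowski spacetime with two space dimensions and lightspeed-or-slower accessibility. For both the reflexive and the irreflexive relation, validity is $\Pi^1_2$-complete. These logics are therefore not recursively axiomatisable, yet cannot be changed by forcing. The upper bound comes from a structure theorem for all three-dimensional spacetimes, flat or curved, that have a time function: every satisfiable formula has a model in which finitely many Borel functions supply all temporal witnesses. The model itself cannot always be Borel, and the structure theorem fails in four-dimensional Minkowski spacetime. The lower bound rests on a formula defining null hyperplanes.
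\end{abstract}

\section{Introduction}

In relativity theory it is light cones, and not a universal clock, that decide which events lie in the future of which. The resulting order is a Kripke frame, and a basic question is how hard it is to reason about this frame using past and future tenses.

Write the points of Minkowski spacetime $\R^{m+1}$ as $(x,t)$, with $x\in\R^m$. The \emph{lightspeed-or-slower} and \emph{slower-than-light} relations are given by
\begin{align*}
(x,t)<(x',t')&\iff t<t'\text{ and }|x'-x|\le t'-t,\\
(x,t)\prec(x',t')&\iff |x'-x|<t'-t.
\end{align*}
Their reflexive closures are $\le$ and $\preceq$. Our formulas are those of Prior's tense logic, with connectives $\neg,\vee$, operators $\F,\P$, and duals $\mathbf G,\mathbf H$. Valuations are arbitrary. Let $\varphi^*$ be the result of replacing, recursively, each $\F\psi$ in $\varphi$ by $\psi\vee\F\psi$ and each $\P\psi$ by $\psi\vee\P\psi$. Then $\varphi\mapsto\varphi^*$ reduces the logic of a reflexive frame to that of its irreflexive counterpart.

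The future fragments of these logics are tame. In every dimension $\le$ gives $\mathbf{S4.2}$ \cite{Gol80} and $\prec$ gives $\mathbf{OI.2}$ \cite{SS03}; Suzuki has recently proved strong completeness in both cases \cite{Suz26}. The future fragment for $<$ is studied in \cite{SS05} and, for curved spacetimes, in \cite{LS26}. With both tenses and one space dimension, all four relations give PSPACE-complete logics \cite{HR18,HM18}, and axioms for $(\R^2,<)$ are presented in \cite{Hir24}. Hirsch and Reynolds asked whether the lightspeed-or-slower logic of $\R^3$ is decidable, and conjectured that it is not \cite[problem (5)]{HR18}. Hirsch and McLean proved EXPTIME-hardness for all $m\ge2$ \cite{HM22}. They pointed out that they had no upper bound, and asked for sharper bounds and for axioms.

The difficulty with upper bounds is that validity quantifies over arbitrary sets of reals. The definition places the validities only in the class $\Pi^2_1$ of third-order arithmetic, where one can already express the failure of the continuum hypothesis. Nor can a model simply be replaced by a countable dense sample. A null plane consists of continuum many mutually inaccessible light rays, and a valuation can treat each of them differently.

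In this paper we settle the complexity of both $(\R^3,\le)$ and $(\R^3,<)$: validity is $\Pi^1_2$-complete (Theorem~\ref{thm:main}). The lower bound confirms the conjecture of Hirsch and Reynolds and rules out recursive axiomatisations. The upper bound eliminates the quantification over sets of reals, and shows that neither logic is affected by forcing. In relativised form, the upper bound holds for every three-dimensional spacetime with a time function.

Section~\ref{sec:oracle} describes a $\Sigma^1_2$-hard problem, and Section~\ref{sec:reduction} reduces it to satisfiability. In Section~\ref{sec:borel} we prove a general upper bound for frames with \emph{Borel witnesses} (Theorem~\ref{thm:borel}), and in Section~\ref{sec:spacetime} we show that three-dimensional spacetimes with a time function are such frames (Theorem~\ref{thm:structure}). Section~\ref{sec:limits} shows that this structure theorem extends neither to Borel valuations nor to $\R^4$, and gives a $\Pi^1_1$ upper bound for slower-than-light Minkowski frames. Section~\ref{sec:problems} poses some questions.

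We work in ZFC. Hardness refers to computable many-one reductions.

\section{The sparse-oracle problem}\label{sec:oracle}

\emph{Machines.} A \emph{machine} is a deterministic Turing machine with one two-way infinite tape over the digits $0,\dots,9$, initially filled with zeros. We write the tape as $\dots d_{-1}d_0d_1d_2\dots$, where $d_1$ is the scanned digit. An \emph{oracle} is a set $A\subseteq[0,1)$. Besides ordinary states and a halting state, the machine has query states. From a query state it passes to one of two specified states, according to whether the decimal $0.d_1d_2\dots$ belongs to $A$. A machine can carry out any oracle algorithm whose queries are strings over $\{1,2,3,4\}$, by writing each query to the right of its workspace.

\smallskip\noindent
\emph{Sparse sets.} A set $A\subseteq\R$ is \emph{sparse} if no real is a limit of $A$ both from the left and from the right. Equivalently, every real lies in a nondegenerate closed interval whose interior misses $A$. Subsets of sparse sets are sparse.

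\smallskip\noindent
\emph{The problem.} The \emph{sparse-oracle problem} asks whether a given machine runs for ever on some sparse oracle.

\begin{lemma}\label{lem:oracle}
The sparse-oracle problem is $\Sigma^1_2$-hard.
\end{lemma}

\begin{proof}
We use the familiar device of coding trees by sets of reals. For $s=(n_1,\dots,n_k)\in\omega^{<\omega}$, let $\hat s$ be the digit string $2^{n_1}1\cdots2^{n_k}1$, where exponents denote repetition. Define $\hat f$ similarly for $f\in\omega^\omega$. For a tree $T\subseteq\omega^{<\omega}$, put
\[A_T=\{0.\hat s\mid s\in T\}\cup\{0.\hat s3\mid s\in T\}\subseteq[0,0.3].\]
We claim that $A_T$ is sparse if and only if $T$ is well-founded.

If $f$ is an infinite branch, then as $s$ runs through its initial segments, $0.\hat s$ approaches $0.\hat f$ from the left and $0.\hat s3$ approaches it from the right. Conversely, suppose $T$ is well-founded and $x$ is an accumulation point of $A_T$. Decimal notation embeds the compact space $\{0,1,2,3\}^\omega$ in $\R$, preserving lexicographic order. So $x$ has a digit sequence in this space, each prefix of which is shared by infinitely many members of $A_T$. A prefix containing $0$ or $3$ is shared by at most one member, so all digits of $x$ are $1$ or $2$. Infinitely many $1$s would describe an infinite branch. Hence $x=0.\hat s222\dots$ for some $s$. Any member of $A_T$ close enough to $x$ begins with $\hat s2$, hence with $\hat s2^n1$ for some $n$, and so is less than $x$. This proves the claim.

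Let $S\subseteq\omega$ be $\Sigma^1_2$. By Kleene's normal form \cite[Chapter 16]{Rog67}, there are trees $T(j,\alpha)$, uniformly decidable from $j\in\omega$ and $\alpha\in2^\omega$, such that $j\in S$ if and only if $T(j,\alpha)$ is well-founded for some $\alpha$. Given an oracle $A$, let $\alpha_A(n)=1$ if and only if the decimal $0.4\dots4$ with $n+1$ fours is in $A$. From $j$ we can compute a machine that searches for $s\in T(j,\alpha_A)$ with $0.\hat s\notin A$ or $0.\hat s3\notin A$, and halts if it finds one.

If this machine runs for ever on a sparse $A$, then $A_{T(j,\alpha_A)}\subseteq A$ is sparse, so $j\in S$. Conversely, if $T(j,\alpha)$ is well-founded, add to $A_{T(j,\alpha)}$ the points $0.4\dots4$ that code $\alpha$. These belong to an increasing sequence in $[0.4,0.5]$, so the resulting oracle is sparse, and the machine runs for ever on it.
\end{proof}

\section{Reduction from the sparse-oracle problem}\label{sec:reduction}

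In this section the frame is $(\R^{m+1},\le)$. The reduction has $m=2$, but the first two lemmas are proved for all $m\ge2$, for use in Section~\ref{sec:limits}. The plan is to force certain propositions to denote exact hyperplanes. These provide coordinates, and light rays running between them then apply affine maps to arbitrary sets of reals.

Write $\up X$ and $\dn X$ for the upward and downward closures of a set $X$. These operations interpret $\P$ and $\F$. A \emph{term} is built from set variables using Boolean operations, $\up$ and $\dn$. A \emph{system} is a finite set of conditions of the forms $X\subseteq Y$ and $X\ne\emptyset$, where $X,Y$ are terms. Equations and inequations between terms can be put in this form. Any two points have a common upper bound, so $\mathbf{GH}$ is the universal modality. Hence each system translates effectively into a formula that is satisfied by exactly the valuations solving the system.

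A relation between sets is \emph{definable} if it is obtained from a system by existentially quantifying some variables. We may use definable relations inside systems, taking fresh auxiliary variables each time.

Let $\langle(x,t),(x',t')\rangle=tt'-x\cdot x'$. A nonzero vector $a$ is \emph{timelike}, \emph{null} or \emph{causal} if $\langle a,a\rangle$ is positive, zero or nonnegative, respectively. A \emph{null hyperplane} is a level set of $\langle a,\cdot\rangle$ for a null vector $a$. It is a union of lines parallel to $a$, its \emph{generators}, and two of its points are comparable exactly when they share a generator.

\emph{Null coordinates} are affine coordinates $(u,v,w)\in\R\times\R\times\R^{m-1}$ in which $(u,v,w)\le(u',v',w')$ if and only if
\[u\le u',\qquad v\le v',\qquad |w'-w|^2\le(u'-u)(v'-v).\]
Any two non-parallel null hyperplanes are $u=0$ and $v=0$ in some null coordinates. To see this, take an origin in their intersection, future-directed vectors $a,a'$ along their generators with $2\langle a,a'\rangle=1$, and an orthonormal basis of the orthogonal complement of $a,a'$. We remain free to apply an isometry to $w$, and to rescale to $(\lambda u,\mu v,\sqrt{\lambda\mu}\,w)$ for $\lambda,\mu>0$.

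Consider the following conditions on sets $N,N_1,N_2,N_3,Q$, in which $U=\up N\setminus N$ and $D=\dn N\setminus N$.
\begin{enumerate}[I,series=conditions]
\item\label{c:classes} $N$ consists of three mutually inaccessible classes:
\[N=N_1\cup N_2\cup N_3,\qquad N_i\ne\emptyset,\qquad \up N_i\cap\dn N_j=\emptyset\quad(i\ne j).\]
\item\label{c:cover} Every point is comparable with a point of $N$:
\[\up N\cup\dn N=\R^{m+1}.\]
\item\label{c:see} Points outside $N$ see all three classes:
\[U\subseteq\up N_i,\qquad D\subseteq\dn N_i\qquad(i=1,2,3).\]
\item\label{c:serial} $N$ and $D$ have no maximal points, and $N$ and $U$ no minimal points:
\begin{align*}
X&\subseteq\dn(X\cap Q)\cap\dn(X\setminus Q)&&(X=N,D),\\
X&\subseteq\up(X\cap Q)\cap\up(X\setminus Q)&&(X=N,U).
\end{align*}
\end{enumerate}
Three mutually inaccessible sets are also used, in one space dimension, in axiom XII of \cite{Hir24}. The second half of the next proof is an elementary instance of the rigidity behind Galloway's null splitting theorem \cite{Gal00}.

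\begin{lemma}\label{lem:null}
A set $N$ is a null hyperplane if and only if \ref{c:classes}--\ref{c:serial} hold for some $N_1,N_2,N_3,Q$. Thus being a null hyperplane is definable.
\end{lemma}

\begin{proof}
Suppose $N$ is $u=0$. Divide its generators into three nonempty classes, and let $Q$ be the set of points with $v$ rational. Each point with $u>0$ is above a point of every generator, and dually for $u<0$. The conditions follow.

Conversely, assume \ref{c:classes}--\ref{c:serial}, and let $C$ be a maximal chain of $N$. It lies in a single class. Suppose the time coordinate is bounded above on $C$. Then $C$ converges, as time increases, to an upper bound $p$. As $C$ is maximal and $N$ has no maximal point, $p\in U$. Choose $p'<p$ in $U$. By \ref{c:see}, there are $y,y'<p'$ in the two classes not containing $C$. If $y\not\prec p$, then $y$ is on the line through $p'$ and $p$, and likewise for $y'$. Since $y$ and $y'$ are incomparable, we may assume $y\prec p$. But $\prec$ is open, so $y\prec c$ for some $c\in C$, contrary to \ref{c:classes}. By this and the dual argument, time is unbounded in both directions on $C$.

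Choose $c_n\in C$ with $t(c_n)\to\infty$ such that $c_n/t(c_n)$ converges, and call the limit $a(C)$. Define $b(C)$ in the same way with $t(c_n)\to-\infty$. Both are causal vectors with time coordinate $1$. For $c\in C$ and $r\ge0$, the points $c+r(c_n-c)/t(c_n)$ show that $c+ra(C)$ is in the closure of $\dn C$. Dually, $c-rb(C)$ is in the closure of $\up C$.

Now let $C,C'$ be maximal chains in different classes, and let $c\in C$ and $c'\in C'$. By \ref{c:classes} and openness of $\prec$, we never have $c'-rb(C')\prec c+ra(C)$. Taking $r$ large, $a(C)+b(C')$ is not timelike. So $a(C)$ and $b(C')$ are the same null vector $a$. For large $r$ we then have
\[0\ge\langle c-c'+2ra,\,c-c'+2ra\rangle=\langle c-c',c-c'\rangle+4r\langle a,c-c'\rangle,\]
whence $\langle a,c\rangle\le\langle a,c'\rangle$. Any two maximal chains can be compared with one from a class containing neither, so $a$ is independent of $C$. By symmetry $\langle a,c\rangle=\langle a,c'\rangle$ whenever $c,c'$ are in different classes. Hence $N$ is included in a null hyperplane $H$.

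Finally, let $z\in H$. By \ref{c:cover}, the generator through $z$ meets $N$, so includes a maximal chain of $N$. That chain is unbounded in both directions, so $z\in\up N\cap\dn N$. Since $U\cap D\subseteq\up N_1\cap\dn N_2=\emptyset$, we conclude that $z\in N$.
\end{proof}

We can now set up coordinates.
\begin{enumerate}[resume*=conditions]
\item\label{c:ref} $H_0$, $H_1$ and $K$ are null hyperplanes, with
\[H_1\subseteq\up H_0,\qquad H_0\cap H_1=\emptyset,\qquad \emptyset\ne H_0\cap K\ne H_0.\]
\end{enumerate}
Given a solution, take null coordinates in which $H_0$, $H_1$ and $K$ are $u=0$, $u=1$ and $v=0$. We may still change $w$ by any similarity. Identify $L=H_0\cap K$ with $\R^{m-1}$ using $w$, and note that
\begin{equation}\label{eq:order}
(0,v,w)\le(1,v',z)\iff |z-w|^2\le v'-v.
\end{equation}
For $X\subseteq H_i$, the term $\sat_i(X)=H_i\cap(\up X\cup\dn X)$ gives the union of the generators of $H_i$ meeting $X$. For $A\subseteq L$ and any set $C$, define the terms
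\begin{align*}
A^+&=(H_0\cap\up A)\setminus L=\{(0,v,w)\mid v>0,\ w\in A\},\\
\tr_C(A)&=L\cap\dn\bigl(K\cap\sat_1(H_1\cap C\cap\up(C\cap\sat_0(A)))\bigr).
\end{align*}
By \eqref{eq:order}, $z\in\tr_C(A)$ exactly when there are points $(0,v,w)\le(1,v',z)$ in $C$ with $w\in A$.

\begin{lemma}\label{lem:maps}
\begin{enumerate}[(a)]
\item If $C$ is a null hyperplane with $\emptyset\ne C\cap H_0\ne H_0$, then $\tr_C$ acts as a translation of $L$. Every translation arises.
\item Let $J\subseteq\dn H_0$ be a null hyperplane disjoint from $H_0$, let $p\in J$, and let $C=\up\{p\}\setminus\up((J\cap\up\{p\})\setminus\{p\})$. Then $\tr_C$ acts as a dilation $w\mapsto c+\lambda(w-c)$ with $\lambda>1$. Every such dilation arises.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) These hyperplanes have the equations $v=2a\cdot w-|a|^2u+b$, for $a\in\R^{m-1}$ and $b\in\R$. For points of $C$, the inequality in \eqref{eq:order} becomes $|z-w-a|^2\le0$, that is, $z=w+a$.

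(b) Write $p=(-a,b,c)$, where $a>0$. In the region $u>-a$, the set $C$ is the light cone $(u+a)(v-b)=|w-c|^2$. For points of $C$,
\[|z-w|^2-(v'-v)=\frac{|a(z-c)-(a+1)(w-c)|^2}{a(a+1)}.\]
So \eqref{eq:order} holds exactly when $z=c+(1+1/a)(w-c)$.
\end{proof}

For the rest of the section $m=2$, so $L=\R$. Three pairwise non-proportional null vectors are linearly independent. Hence the singletons are exactly the nonempty intersections of three distinct null planes, and being a singleton is definable.
\begin{enumerate}[resume*=conditions]
\item\label{c:unit} Two variables denote distinct singleton subsets of $L$.
\end{enumerate}
Choose $w$ so that these are $\{0\}$ and $\{1\}$. By Lemma~\ref{lem:maps}, the relation $B=A+r$ between $A$, $B$ and $\{r\}$ is now definable: some translation takes $\{0\}$ to $\{r\}$ and $A$ to $B$. So is the relation `$r>1$ and $B=rA$', using a dilation that fixes $\{0\}$ and takes $\{1\}$ to $\{r\}$. Reading these relations in either direction, we can define each rational singleton, each rational translation, and multiplication by $2$, $10$ and $1/10$.

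\begin{theorem}\label{thm:lower}
Validity over $(\R^3,\le)$ and over $(\R^3,<)$ is $\Pi^1_2$-hard.
\end{theorem}

Given a machine, we extend \ref{c:ref} and \ref{c:unit} by the conditions below. The variables $I$, $A$, $\tilde A$, $Z_d$ (for each digit $d$) and $X_q$ (for each state $q$) range over subsets of $L$, and $I'$ abbreviates $I\setminus\{1\}$. In \ref{c:sparse}, the set $A^+$ plays the role of the forbidden set of \cite{HM22}. Coding a tape so that machine steps become piecewise affine is a well-known idea \cite{Moo90}, as is computing with equations between sets of numbers \cite{JO12}.
\begin{enumerate}[resume*=conditions]
\item\label{c:interval} $I$ is the unit interval: for some singleton $\{p\}\subseteq H_1$,
\[I=L\cap\dn\{p\}\ne\emptyset,\qquad 2I=I\cup(I+1).\]
\item\label{c:sparse} $A$ is a sparse oracle:
\[A\subseteq I',\qquad L\subseteq\dn\bigl((H_1\cap\up L^+)\setminus\up A^+\bigr).\]
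\item\label{c:tests} $\tilde A$ and $Z_d$ test the fractional part of a number:
\[\tilde A+1=\tilde A,\quad \tilde A\cap I'=A,\qquad Z_d+1=Z_d,\quad 10(Z_d\cap I')=I'+d.\]
\item\label{c:start} The machine starts, and never halts:
\[\{0\}\subseteq X_{\mathrm{start}},\qquad X_{\mathrm{halt}}=\emptyset.\]
\item If in state $q$, reading $d$, the machine writes $d'$, moves right ($\epsilon=1$) or left ($\epsilon=-1$), and enters $q'$:
\[10^{\epsilon}\bigl((X_q\cap Z_d)+(d'-d)/10\bigr)\subseteq X_{q'}.\]
\item\label{c:query} If $q$ is a query state, with successors $q'$ for `yes' and $q''$ for `no':
\[X_q\cap\tilde A\subseteq X_{q'},\qquad X_q\setminus\tilde A\subseteq X_{q''}.\]
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Conditions \ref{c:ref} and \ref{c:unit} have solutions; fix any one. By \eqref{eq:order}, a point $(1,v,z)$ with $v\ge0$ sees on $L$ the closed interval with centre $z$ and radius $\sqrt v$, and for $v<0$ it sees no point of $L$. So \ref{c:interval} says that $I=[0,1]$. The same point is in $\up L^+$ when $v>0$, and in $\up A^+$ when the interior of its interval meets $A$. So \ref{c:sparse} says that $A$ is a sparse oracle. Condition \ref{c:tests} says that $\tilde A=A+\Z$ and $Z_d=[\frac d{10},\frac{d+1}{10})+\Z$.

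Code a tape by the finite sum $x=\sum_id_i10^{-i}$. The scanned digit is $d$ exactly when $x\in Z_d$, and a query succeeds exactly when $x\in\tilde A$. Moving the head right multiplies $x$ by $10$. By induction along the run, \ref{c:start}--\ref{c:query} force $X_q$ to contain the code of every tape that occurs in state $q$. So they imply that the machine runs for ever on $A$. Conversely, if it does, these sets of codes satisfy \ref{c:start}--\ref{c:query}.

Thus the system, which is computable from the machine, has a solution if and only if the machine runs for ever on some sparse oracle. By Lemma~\ref{lem:oracle}, satisfiability over $(\R^3,\le)$ is $\Sigma^1_2$-hard. The map $\varphi\mapsto\varphi^*$ transfers this to $(\R^3,<)$.
\end{proof}

\section{Borel witnesses}\label{sec:borel}

We turn to the upper bound, beginning with a result about general frames $(V,<)$.

Fix a formula $\varphi$. A \emph{type} is a set of subformulas of $\varphi$ that respects $\neg$ and $\vee$, and a \emph{labelling} is a map $\tau$ from $V$ to the finite set of types. The letter $\chi$ will range over subformulas of the form $\F\psi$ or $\P\psi$. In either case we write $\chi^\circ$ for $\psi$. We write $<_\chi$ for $<$ in the first case and for $>$ in the second, and similarly for other order symbols.

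A \emph{witness} for $\chi$ at $x$ is a point $y$ with $x<_\chi y$ and $\chi^\circ\in\tau(y)$. A labelling is \emph{correct} if, for all $x$ and $\chi$:
\begin{enumerate}[label=(L\arabic*)]
\item\label{l:one} if $\chi$ has a witness at $x$, then $\chi\in\tau(x)$;
\item\label{l:two} if $\chi\in\tau(x)$, then $\chi$ has a witness at $x$.
\end{enumerate}
By induction on subformulas, the correct labellings are precisely those recording the true subformulas under some valuation. A \emph{model} of $\varphi$ is a correct labelling with $\varphi\in\tau(x)$ for some $x$.

\begin{definition}
A frame $(V,<)$ on a topological space \emph{has Borel witnesses} if for every satisfiable $\varphi$ there are a model $\tau$ of $\varphi$ and finitely many Borel functions $f_1,\dots,f_k\colon V\to V$ such that, whenever $\chi\in\tau(x)$, one of $f_1(x),\dots,f_k(x)$ is a witness for $\chi$ at $x$.
\end{definition}

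No regularity is required of $\tau$, or of the way in which the successful index depends on $x$.

\begin{theorem}\label{thm:borel}
Let $V\subseteq\R^n$, and let $z$ be a real such that $V$ and $<$ are $\Delta^1_1(z)$. If $(V,<)$ has Borel witnesses, then validity over $(V,<)$ is $\Pi^1_2(z)$.
\end{theorem}

\begin{proof}
Given $x_0\in V$ and functions $f_1,\dots,f_k\colon V\to V$, consider these constraints on an unknown labelling $\tau$:
\begin{itemize}
\item $\varphi\in\tau(x_0)$;
\item for each $\chi$ and each pair $x<_\chi y$: if $\chi^\circ\in\tau(y)$, then $\chi\in\tau(x)$;
\item for each $\chi$ and $x$: if $\chi\in\tau(x)$, then $\chi^\circ\in\tau(f_i(x))$ for some $i$ with $x<_\chi f_i(x)$.
\end{itemize}
A solution is a model of $\varphi$. Each constraint involves finitely many points, and there are finitely many types. By Tychonoff's theorem, there is a solution provided every finite set of constraints has one. Hence $\varphi$ is satisfiable if and only if
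\begin{quote}
$(\dagger)$\quad there are $x_0$, $k$ and Borel $f_1,\dots,f_k$ for which every finite set of constraints has a solution.
\end{quote}

Recall that the set of Borel codes is $\Pi^1_1$, and that for Borel codes, membership of the coded set is uniformly both $\Sigma^1_1$ and $\Pi^1_1$ \cite[Chapter 25]{Jec03}. Code a Borel function $f$ by codes for the sets $\{x\in V\mid f(x)_j<q\}$, for $j\le n$ and rational $q$. A family of Borel codes describes a function $V\to V$ if, for every $x\in V$, the resulting $n$ sets of rationals are upper Dedekind cuts and every point with these cuts lies in $V$. This condition is $\Pi^1_1(z)$. When it holds, $y=f(x)$ is uniformly $\Delta^1_1$ in the codes and $z$.

Whether a finite set of constraints has a solution is decidable from the pattern of $=$ and $<$ among the points involved. So `some finite set of constraints has no solution' is $\Sigma^1_1(z)$ in $x_0$ and the codes: we quantify existentially over finitely many points and their images. Therefore $(\dagger)$ is $\Sigma^1_2(z)$, uniformly in $\varphi$.
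\end{proof}

\section{Three-dimensional spacetime frames}\label{sec:spacetime}

A \emph{spacetime} $V$ is a connected, Hausdorff, second countable smooth manifold with a time-oriented Lorentzian metric $\langle\cdot,\cdot\rangle$, which we take to be positive on timelike vectors. Write $x<y$ if there is a future-directed, piecewise smooth causal curve from $x$ to $y$, and $x\prec y$ if there is a timelike one. In Minkowski spacetime these are the relations defined earlier.

A \emph{time function} is a continuous $t\colon V\to\R$ such that $x<y$ implies $t(x)<t(y)$. Every globally hyperbolic spacetime has one, as does every connected open subset of Minkowski spacetime. Throughout this section $V$ has a time function $t$, which we may take to be bounded. Then $<$ is a strict partial order. A \emph{lightline} is an inextendible null geodesic; $t$ maps it order-isomorphically onto an open interval.

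We use three standard facts \cite[Chapters 5 and 14, and Proposition 10.46]{ONe83}.
\begin{enumerate}[label=(S\arabic*)]
\item\label{s:open} The relation $\prec$ is open, and $x\le y\prec y'\le x'$ implies $x\prec x'$. Every point is a limit of its $\prec$-predecessors and of its $\prec$-successors.
\item\label{s:null} If $x<y$ but $x\not\prec y$, then every future-directed causal curve from $x$ to $y$ is, up to parametrisation, an unbroken null geodesic.
\item\label{s:local} $V$ is covered by countably many geodesically convex open sets $U$. On each, $\overrightarrow{xy}=\exp_x^{-1}(y)$ is smooth in $x,y\in U$. It is future causal (respectively, timelike) exactly when a future-directed causal (timelike) curve within $U$ leads from $x$ to $y$. The function $\Omega(x,y)=\langle\overrightarrow{xy},\overrightarrow{xy}\rangle$ has gradient $-2\overrightarrow{xy}$ in its first argument.
\end{enumerate}
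In a manifold, locally closed sets are $\sigma$-compact, and $\sigma$-compactness is preserved by countable unions, finite intersections, finite products and projections. By \ref{s:local}, $<$ is a countable union of finite compositions of locally closed relations. So $<$ is $\sigma$-compact, and in particular Borel.

A set is \emph{achronal} if no two of its points are related by $\prec$. A \emph{fork} of a set $B$ is a point $x$ such that three distinct lightlines each have a nondegenerate interval that contains $x$ and lies in $B$. The next lemma is the only place where we use the dimension of $V$. It is a Lorentzian form of the fact that only countably many points of the plane have three nearest points in a given closed set. More general results of this kind are known for horizons \cite{CFGH02}; we give a direct proof.

\begin{lemma}\label{lem:fork}
If $V$ is three-dimensional, an achronal set $B\subseteq V$ has only countably many forks.
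\end{lemma}

\begin{proof}
Fix $U$ as in \ref{s:local}. Let $X$ be the set of $(x,y_1,y_2,y_3)\in(B\cap U)^4$ for which the vectors $\overrightarrow{xy_i}$ are null and pairwise non-proportional. Every fork in $U$ is the first coordinate of a member of $X$. Since $X$ is second countable, it suffices to show that the first coordinate is locally constant on $X$.

Suppose instead that $(x^n,y_1^n,y_2^n,y_3^n)\to(x,y_1,y_2,y_3)$ in $X$, with $x^n\ne x$. Working in a chart and passing to a subsequence, assume $(x^n-x)/|x^n-x|\to\xi\ne0$. By achronality $\Omega\le0$ on $(B\cap U)^2$, and $\Omega(x,y_i)=\Omega(x^n,y_i^n)=0$. Hence
\[\Omega(x^n,y_i)-\Omega(x,y_i)\ \le\ 0\ \le\ \Omega(x^n,y_i^n)-\Omega(x,y_i^n).\]
Divide by $|x^n-x|$. As $\Omega$ is smooth, both outer expressions then converge to $-2\langle\overrightarrow{xy_i},\xi\rangle$. So $\xi$ is orthogonal to three pairwise non-proportional null vectors. These span the tangent space, contradicting $\xi\ne0$.
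\end{proof}

\begin{theorem}\label{thm:structure}
If $V$ is a three-dimensional spacetime with a time function, then $(V,<)$ has Borel witnesses.
\end{theorem}

The idea is that a countable set supplies all witnesses that can be reached slower than light. The remaining witnesses lie on light rays inside finitely many achronal surfaces, and by Lemma~\ref{lem:fork} all but countably many points have at most two such rays to choose from in each surface. We cut the rays into boundedly many pieces and relabel the pieces so that their witnesses occupy standard positions.

\begin{proof}
Let $\tau$ be a model of $\varphi$.

\smallskip\noindent
\emph{Zones.} For each $\chi$, put
\[O_\chi=\{x\mid x\prec_\chi y\text{ for some $y$ with }\chi^\circ\in\tau(y)\},\qquad B_\chi=\overline{O_\chi}\setminus O_\chi.\]
By \ref{s:open}, $O_\chi$ is open, and $x\in\overline{O_\chi}$ exactly when all points $x'\prec_\chi x$ are in $O_\chi$. Consequently $O_\chi$ and $\overline{O_\chi}$ are downward closed under $<_\chi$, and every $y$ with $\chi^\circ\in\tau(y)$ is in $\overline{O_\chi}$. It follows that $B_\chi$ is closed, achronal and order-convex, and that
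\begin{equation}\label{eq:boundary}
x\notin O_\chi,\quad x<_\chi y,\quad y\in\overline{O_\chi}\qquad\Longrightarrow\qquad x,y\in B_\chi.
\end{equation}
Each $\chi$ partitions $V$ into $O_\chi$, $B_\chi$ and $V\setminus\overline{O_\chi}$. The classes of the common refinement of these partitions are the \emph{zones}. There are finitely many, and each is order-convex and locally closed.

\smallskip\noindent
\emph{Edges and pieces.} Call $x$ \emph{inner} if its zone $Z$ is included in some $B_\chi$ and there are $x^-<x<x^+$ in $Z$. The \emph{edge} of such an $x$ is the set of inner points of $Z$ comparable with $x$ under $\le$.

Choose causal curves from $x^-$ to $x$ and from $x$ to $x^+$. By achronality and \ref{s:null}, together they form a segment of a lightline $\ell$. We claim that, for every $\chi$,
\begin{equation}\label{eq:line}
\text{if $x,y\in B_\chi$ are comparable, then $y\in\ell$.}
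\end{equation}
Indeed, $x\in B_\chi$ implies $Z\subseteq B_\chi$. If $y>x$, follow $\ell$ from $x^-$ to $x$, then any causal curve to $y$. By \ref{s:null} the result is an unbroken null geodesic, so $y\in\ell$. The case $y<x$ is dual.

By convexity, $Z\cap\ell$ is an interval of $\ell$, and its points other than endpoints are inner. An endpoint is not inner, for a point of $Z$ beyond it would be comparable with $x$, and hence on $\ell$. So the edge of $x$ is the interval $Z\cap\ell$ with any endpoints removed. For another point of this edge we may use the same lightline $\ell$, and so obtain the same edge. Thus the edges partition the inner points.

A \emph{piece} is an edge or the singleton of a point that is not inner. The pieces partition $V$, and each lies in one zone. They have two further properties.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:order} If $x<y$ lie in $B_\chi$ and in distinct pieces $c$ and $d$, then every point of $c$ is below every point of $d$.
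\item\label{p:count} A chain in $B_\chi$ meets at most three pieces in each zone.
\end{enumerate}
For \ref{p:order}, if $c$ is an edge then $y$ is on its lightline, by \eqref{eq:line}. So in any case $y$ is above every $x'\in c$. The same argument shows that each such $x'$ is below all of $d$. For \ref{p:count}, the points of the chain in a given zone, except perhaps a least and a greatest, are inner and lie on one edge.

\smallskip\noindent
\emph{A countable set.} Choose a countable $W\subseteq V$ with the following properties.
\begin{enumerate}[label=(W\arabic*)]
\item\label{w:dense} For every type $\theta$, the set $W\cap\tau^{-1}(\theta)$ is dense in $\tau^{-1}(\theta)$.
\item\label{w:fork} $W$ contains all forks of all the sets $B_\chi$.
\item\label{w:wit} If $w\in W$ and $\chi\in\tau(w)$, then $W$ contains a witness for $\chi$ at $w$.
\item\label{w:cof} If a piece $c$ meets $W$ and $x\in c$, then there are $w,w'\in W\cap c$ with $w\le x\le w'$ and $\tau(w)=\tau(x)=\tau(w')$.
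\end{enumerate}
Second countability and Lemma~\ref{lem:fork} give the first two. We obtain the others by closing off in $\omega$ steps, using the fact that every set of reals has a countable subset that is cofinal and coinitial in it. Call a piece \emph{free} if it misses $W$.

\smallskip\noindent
\emph{Relabelling.} For an edge $e$, let $\gamma_e\colon(0,1)\to e$ be the order isomorphism for which $t\circ\gamma_e$ is affine. The \emph{pattern} of $e$ is $\tau\circ\gamma_e$. The \emph{profile} of $e$ consists of the set $\tau[e]$ of types, together with the set of those $\chi$ such that some $x\in e$ has $\chi\in\tau(x)$ but has no witness for $\chi$ in $e$. The profile is determined by the pattern, and there are only finitely many profiles.

For each profile of a free edge, select the pattern of one free edge with that profile. Let $\mathcal P$ be the finite set of selected patterns. Define $\tau'$ on each free edge $e$ by requiring $\tau'\circ\gamma_e$ to be the member of $\mathcal P$ with the profile of $e$. Elsewhere let $\tau'=\tau$. Then $\tau'[c]=\tau[c]$ for every piece $c$, so $\varphi$ still occurs. Also $\tau'$ agrees with $\tau$ on $W$.

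We check \ref{l:one} for $\tau'$. Suppose $x<_\chi y$ and $\chi^\circ\in\tau'(y)$, and let $c$ and $d$ be the pieces of $x$ and $y$. If $c=d$, then $\tau'\circ\gamma_c$ is the pattern of some edge, so $\chi\in\tau'(x)$ by correctness of $\tau$. If $x\in O_\chi$, then $c\subseteq O_\chi$, so $\chi$ belongs to every type in $\tau[c]=\tau'[c]$. In the remaining case, take $y'\in d$ with $\chi^\circ\in\tau(y')$. As $y$ and $y'$ share a zone, $y\in\overline{O_\chi}$. By \eqref{eq:boundary} and \ref{p:order}, $y'$ is a $\tau$-witness for $\chi$ at every point of $c$. Again $\chi$ belongs to every type in $\tau[c]=\tau'[c]$.

\smallskip\noindent
\emph{Locating witnesses.} Choose a finite $S\subseteq(0,1)$ on which each member of $\mathcal P$ takes all its values. A \emph{marker} is a point that either is not inner or has the form $\gamma_e(s)$ with $s\in S$. We claim that if $\chi\in\tau'(x)$, then $\chi$ has a $\tau'$-witness $y$ at $x$ of one of three kinds:
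\begin{enumerate}[(A)]
\item $y\in W$;
\item $x$ and $y$ lie on the same free edge;
\item $x\in B_\chi\setminus W$, and $y$ is a marker in $B_\chi$.
\end{enumerate}
In particular, this will show that $\tau'$ satisfies \ref{l:two} and is a model of $\varphi$.

Let $c$ be the piece of $x$. If $x\in O_\chi$, then \ref{w:dense} and openness of $\prec$ give (A). If $c$ is not free, then \ref{w:cof} gives $w\in W$ with $x\le_\chi w$ and $\chi\in\tau(w)$, and \ref{w:wit} gives (A).

So suppose that $c$ is free, $x\notin O_\chi$, and there is no witness of kind (B). Then some $x'\in c$ has $\chi\in\tau(x')$ but has no $\tau$-witness in $c$. This is trivial if $c$ is a singleton, and otherwise holds because relabelling preserved the profile. Take a $\tau$-witness $y'$ for $\chi$ at $x'$, in a piece $d\ne c$. By \eqref{eq:boundary}, both pieces lie in $B_\chi$. By \ref{p:order}, $x<_\chi y$ for all $y\in d$. If $d$ is not free, then \ref{w:cof} applied to $y'$ gives (A). If $d$ is free, it contains a marker $y$ with $\tau'(y)=\tau(y')$, which gives (C).

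\smallskip\noindent
\emph{Borel functions.} The set of inner points is $\sigma$-compact, and so is the relation $E$ of lying on the same edge, since both are obtained from the zones and $<$ by operations preserving $\sigma$-compactness. For inner $x$, let $a(x)$ and $b(x)$ be the infimum and supremum of $t$ on its edge. The sets $\{a<q\}$ and $\{b>q\}$ are projections of $\sigma$-compact sets, so $a$ and $b$ are Borel. Hence so is
\[h(x)=\frac{t(x)-a(x)}{b(x)-a(x)},\]
which equals $\gamma_e^{-1}(x)$ for $x\in e$. It follows that the set of markers is Borel.

We now define finitely many Borel relations, each relating any $x$ to boundedly many $y$.

For kind (A), enumerate $W$. For each $\chi$, relate $x$ to the first $w\in W$, if any, with $x<_\chi w$ and $\chi^\circ\in\tau(w)$.

For kind (B), let $\pi\in\mathcal P$. For each $\chi$, enumerate a countable cofinal and coinitial subset of $\{s\mid\chi^\circ\in\pi(s)\}$. Let $k_{\pi,\chi}(s)$ be its first member, if any, that lies strictly beyond $s$ in the direction of $<_\chi$. Relate $x$ to $y$ if $(x,y)\in E$ and $h(y)=k_{\pi,\chi}(h(x))$. There is at most one such $y$. If $x$ has a witness of kind (B) and its edge was relabelled with $\pi$, then this $y$ exists and is a witness.

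For kind (C), relate $x\in B_\chi\setminus W$ to all markers $y\in B_\chi$ with $x<_\chi y$. By \ref{s:null} and convexity, each such $y$ is joined to $x$ by a null geodesic segment within $B_\chi$. By \ref{w:fork}, $x$ is not a fork, so these $y$ lie on at most two lightlines. A piece has at most $|S|+1$ markers, so \ref{p:count} bounds the number of $y$ independently of $x$.

The union $R$ of these relations is Borel, and its sections have size at most some $k$. Whenever $\chi\in\tau'(x)$, the section of $R$ at $x$ contains a witness. By the Lusin--Novikov theorem \cite[Theorem 18.10]{Kec95}, a Borel relation with countable sections is the union of the graphs of a sequence of Borel functions with Borel domains. For $i\le k$, let $f_i(x)$ be the $i$th distinct value that these functions take at $x$, or $x$ if there is none. Then $\tau'$ and $f_1,\dots,f_k$ are as required.
\end{proof}

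\begin{theorem}\label{thm:main}
\begin{enumerate}[(a)]
\item Let $V$ be a three-dimensional spacetime with a time function, embedded as a manifold in some $\R^n$. If $V$ and $<$ are $\Delta^1_1(z)$, then validity over $(V,<)$ and over $(V,\le)$ is $\Pi^1_2(z)$.
\item Validity over each of the Minkowski frames $(\R^3,<)$ and $(\R^3,\le)$ is $\Pi^1_2$-complete.
\item Each of these two Minkowski frames has the same validities in the set-theoretic universe, in the constructible universe, and in every forcing extension.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:borel} and~\ref{thm:structure}, together with $\varphi\mapsto\varphi^*$. For Minkowski spacetime no parameter $z$ is needed, so Theorem~\ref{thm:lower} gives (b). For (c), we have proved in ZFC that satisfiability is equivalent to the parameter-free $\Sigma^1_2$ statement $(\dagger)$. The equivalence therefore holds in each of the models mentioned. By Shoenfield's absoluteness theorem \cite[Chapter 25]{Jec03}, these models agree on $\Sigma^1_2$ statements about natural numbers.
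\end{proof}

\section{Other valuations and other frames}\label{sec:limits}

The appeal to compactness in Theorem~\ref{thm:borel} cannot be replaced by the construction of a Borel model. Our example is in the spirit of the choice-dependent colourings of Shelah and Soifer \cite{SheSoi03}.

\begin{proposition}
Some formula is satisfiable over $(\R^3,\le)$, but not by a valuation taking Borel values. The same holds for $(\R^3,<)$.
\end{proposition}

\begin{proof}
To \ref{c:ref} and \ref{c:unit}, add the conditions $r>1$, $r\{r\}=\{2\}$ and
\[A+1=L\setminus A=A+r,\]
for $A\subseteq L$ and a singleton $\{r\}\subseteq L$. Then $r=\sqrt2$. For a solution, choose a representative $x$ of each coset of $\Z+\sqrt2\,\Z$, and put $x+i+j\sqrt2$ in $A$ when $i+j$ is even. In any solution $A$ is invariant under the dense group $2\Z+2\sqrt2\,\Z$. If measurable, it would have measure zero or a complement of measure zero. This is impossible, as it is a translate of its complement. For $<$, apply $\varphi\mapsto\varphi^*$.
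\end{proof}

Nor can the dimension in Theorem~\ref{thm:structure} be raised.

\begin{proposition}
The Minkowski frame $(\R^4,<)$ does not have Borel witnesses.
\end{proposition}

\begin{proof}
We build a system with $m=3$, starting from \ref{c:ref}, so that $L$ is a Euclidean plane. Require a null hyperplane $K'$ such that $\Lambda=L\cap K'$ is neither empty nor $L$. Then $\Lambda$ is a line bounding the closed half-plane $Y=L\cap\up K'$. Choose coordinates $w=(x,y)$ in which $Y$ is $y\ge0$. Intersecting $\Lambda$ in the same way with another null hyperplane gives a singleton $\{o\}\subseteq\Lambda$.

By \eqref{eq:order}, the set $\Sigma=(H_1\cap\up\Lambda)\setminus\up\Lambda^+$ consists of the points $(1,y^2,(x,y))$. The only point of $\Lambda$ below $(1,y^2,(x,y))$ is $(x,0)$. So for $A\subseteq L$, the term
\[\pr(A)=\Lambda\cap\dn\bigl(\Sigma\cap\sat_1(K\cap H_1\cap\up A)\bigr)\]
gives the orthogonal projection of $A$ onto $\Lambda$.

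Using Lemma~\ref{lem:maps}(a), require translations $g_1,g_2,g_3$ with
\[g_1\Lambda=\Lambda=g_2\Lambda,\qquad g_2\{o\}\ne\{o\},\qquad g_3Y\subsetneq Y,\qquad \pr(g_3\{o\})=\{o\}.\]
After rescaling, these translate by $(\alpha,0)$, $(\beta,0)$ and $(0,1)$, where $\beta\ne0$. The conditions $g_3Z=Z$ and $Z\cap(Y\setminus g_3Y)=\Lambda$ on $Z\subseteq L$ define $Z=\R\times\Z$. Finally, require $X\subseteq Z$ with
\[g_3X\subseteq X,\qquad g_3g_1X=X=g_2X,\qquad \Lambda\subseteq\pr(X\setminus g_3X).\]
These say that $X=\{(x,y)\in\R\times\Z\mid y\ge\mu(x)\}$ for a function $\mu\colon\R\to\Z$ with
\[\mu(x+\alpha)=\mu(x)+1,\qquad \mu(x+\beta)=\mu(x).\]
By the axiom of choice there is such a function for $\alpha=1$ and $\beta=\sqrt2$. So if $\varphi$ is the formula of the system, $\varphi^*$ is satisfiable over $(\R^4,<)$.

In any model of $\varphi^*$, consider the $\F$-subformula arising from the outer $\dn$ in $\pr(X\setminus g_3X)$. It holds at each $(x,0)\in\Lambda$, and its only witness there is $(1,\mu(x)^2,(x,\mu(x)))$. If finitely many Borel functions supplied the witnesses, $|\mu|$ would be dominated by a real-valued Borel function. Then $|\mu|\le n$ on some Borel set $T$ of positive measure, for some $n$. By Steinhaus's theorem, $T-T$ includes a neighbourhood of $0$. That neighbourhood contains $j\alpha+k\beta$ for some integers $j>2n$ and $k$. So $\mu$ takes values differing by $j$ on $T$, a contradiction.
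\end{proof}

Without light rays, a countable set of witnesses suffices and the upper bound drops by one level.

\begin{proposition}
For every $m\ge1$, validity over $(\R^{m+1},\prec)$ and over $(\R^{m+1},\preceq)$ is $\Pi^1_1$.
\end{proposition}

\begin{proof}
It suffices to treat $\prec$. Given a sequence of distinct points $w_n$ and types $\theta_n$, let $O_\chi$ be the set of $x$ such that $x\prec_\chi w_n$ for some $n$ with $\chi^\circ\in\theta_n$. Call a type $\theta$ \emph{allowed} at $x$ if, for every $\chi$,
\[\chi\in\theta\iff x\in O_\chi,\qquad\text{and}\qquad\chi^\circ\in\theta\implies x\in\overline{O_\chi}.\]
We claim that $\varphi$ is satisfiable if and only if there is a sequence such that $\varphi$ is in some $\theta_n$, each $\theta_n$ is allowed at $w_n$, and some type is allowed at every point. Given a model, enumerate a countable set with property \ref{w:dense}. Given a sequence, label each $w_n$ by $\theta_n$ and every other point by an allowed type. Then \ref{l:two} is immediate, and \ref{l:one} holds because $x\prec_\chi y\in\overline{O_\chi}$ implies $x\in O_\chi$.

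The first two conditions on the sequence are arithmetical. The third says that certain zones, defined from the $O_\chi$ as before, are empty. It is thus a finite conjunction of inclusions $U\subseteq U'$, where $U$ is an intersection and $U'$ a union of sets $O_\chi$ and their exteriors. Each of $U$ and $U'$ is the union of a family of rational open balls that is arithmetical in the sequence. By compactness, $U\subseteq U'$ if and only if each rational closed ball inside a member of the first family is covered by finitely many members of the second. This too is arithmetical, so satisfiability is $\Sigma^1_1$.
\end{proof}

With one space dimension, the four accessibility relations give logics of equal complexity. With two, we now see that admitting signals at exactly the speed of light makes validity strictly harder.

\section{Open problems}\label{sec:problems}
\begin{enumerate}[(1)]
\item Our lower bound uses complete null planes. Is the bound of Theorem~\ref{thm:main}(a) matched by $\Pi^1_2$-hardness for the reflexive relation on every three-dimensional spacetime with a time function? A test case is the half-space $t>0$, which is the frame of closed discs in the plane ordered by inclusion.
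\item The time function allowed us to parametrise edges in a Borel way. Does the upper bound hold for all three-dimensional spacetimes, including those in which a lightline winds densely round a torus?
\item How many propositional variables, and what nesting depth of $\F$ and $\P$, are needed for $\Pi^1_2$-hardness over $(\R^3,\le)$?
\end{enumerate}

\end{document}
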